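# On weak limits of optimal controls and the optimal value function

Claude

*Autonomous unpublished manuscript*

Untersucht wird, welche notwendigen Optimalitätsbedingungen erhalten bleiben, wenn lokal optimale Steuerungen gestörter Probleme nur schwach konvergieren. Die Probleme sind linear in der Steuerung, der Steuerbereich ist ein Polytop $U$, und es treten Endbedingungen, aber keine Zustandsbeschränkungen auf. Ist $U$ einfach, so genügt jeder schwache Limes lokaler Minimalstellen erweiterter Lagrangefunktionen einer Schranke für den Morse-Index einer zweiten Variation, die längs beliebiger meßbarer Extremalen erklärt ist. Für jedes nicht einfache Polytop ist diese Aussage falsch. Ist $U$ ein Quader, sind die Daten von der Klasse $C^3$ und gilt die Goh-Bedingung in den gemeinsamen Nullstellen der Schaltfunktionen, so charakterisiert die Schranke diese Limites. Für einfaches $U$ folgen Abschätzungen zweiter Ordnung für den verallgemeinerten Gradienten der Optimalwertfunktion, ohne Normalität oder starke Konvergenz optimaler Steuerungen vorauszusetzen.

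Изучается, какие необходимые условия оптимальности сохраняются, когда локально оптимальные управления возмущённых задач сходятся лишь слабо. Задачи линейны по управлению, областью управления является многогранник $U$, имеются терминальные, но не фазовые ограничения. Если $U$ прост, то всякий слабый предел точек локального минимума модифицированных функций Лагранжа удовлетворяет оценке индекса Морса второй вариации, определённой вдоль произвольных измеримых экстремалей. Для любого непростого многогранника это утверждение неверно. Если $U$ является прямоугольным параллелепипедом, данные принадлежат классу $C^3$ и в общих нулях функций переключения выполнено условие Гоха, то оценка характеризует такие пределы. Для простого $U$ отсюда следуют оценки второго порядка для обобщённого градиента функции оптимального значения без предположений о нормальности или сильной сходимости оптимальных управлений.

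We study which necessary optimality conditions survive when locally optimal controls of perturbed problems converge only weakly. The problems are linear in the control, the control set is a polytope $U$, and there are terminal but no state constraints. If $U$ is simple, every weak limit of local minimizers of augmented Lagrangians satisfies a bound on the Morse index of a second variation which is defined along arbitrary measurable extremals. For every polytope which is not simple this statement is false. If $U$ is a box, the data are of class $C^3$ and the Goh condition holds at common zeros of the switching functions, the bound characterizes these limits. For simple $U$ we deduce second order estimates for the generalized gradient of the optimal value function, assuming neither normality nor strong convergence of optimal controls.

## 1. Introduction

This paper deals with a question from the sensitivity theory of optimal control. Estimates for the generalized gradient $\partial V(0)$ of an optimal value function are obtained by a passage to the limit from perturbed problems. GOLLAN [13, Theorem 5.2] proved such an estimate in terms of the multipliers of the maximum principle, assuming that perturbed optimal controls converge in $L^1$. He also showed that higher order conditions, such as those of KNOBLOCH [15], improve the bounds for directional derivatives of $V$. The corresponding refinement of the gradient estimate was left without proof [13, Remark 5.3].

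Higher order conditions matter most for problems which are linear in the control, and there optimal controls may converge only weakly (Example 6.1). For the maximum principle this does no harm; see CLARKE [11] and CLARKE and LOEWEN [12]. At second order there is a real obstacle. A bang-bang control cannot be displaced in two opposite directions, whereas a weak limit of such controls may run through the interior of the control set. One therefore has to ask which optimality conditions survive a weak limit.

For a single optimal arc much is known. Bounds of the Morse index by the corank are due to AGRACHEV, SARYCHEV and ARUTYUNOV [5, 8], and our dimension count is taken from this theory. Quadratic forms in the switching times are treated in [6, 16], bang-singular and piecewise regular arcs in [7, 3], variations of time in [1], and measures as variations in [10]. Sensitivity of abnormal problems with smooth equality constraints is studied in [9]. Closest to our application is a theorem of AGRACHEV and LEE [2, Theorem 5.5]: for unconstrained controls and a strongly convex integrand, the optimal value is locally Lipschitz if all abnormal multipliers have infinite index. We know of no earlier result which carries the second variation through a weak limit of constrained controls.

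The answer depends on the combinatorial type of the control polytope $U$. In Chapters 2 and 3 we prove that the index bound survives for all problems with control set $U$ if and only if $U$ is simple. Thus it survives for the cube and fails for the octahedron. Chapter 4 contains a converse for boxes, valid for $C^3$ data when the Goh condition holds at common zeros of the switching functions. It covers every extremal with a scalar control, whatever its switching structure, and shows that there no further condition survives. In Chapter 5 we obtain, for simple $U$, the second order refinement of Gollan's estimate without his convergence assumption. Chapter 6 gives two examples.

The general system we deal with is
$$\dot x=f(t,x,u)=f_0(t,x)+B(t,x)u,\qquad x(0)=x_0,\qquad u(t)\in U,\qquad 0\le t\le1, \tag{1.1}$$
with cost and constraint functionals $I(u)=(I^0,\dots,I^G)(u)=g(x(1))$. Controls are measurable. Integral terms which are affine in $u$ are included by means of additional states.

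The set $U\subset\mathbf R^m$ is a compact convex polytope of positive dimension. It is *simple* if the edges at each vertex are linearly independent. Polygons, simplices, boxes and their products are simple. For a face $F$, the linear subspace parallel to $F$ is denoted by $\operatorname{lin}F$.

We write $\mathcal D=(x_0,f_0,B,g)$ for the data. The functions $f_0,B,g$ and their $x$-derivatives up to order two are continuous, and $B$ is locally Lipschitz in $(t,x)$. For the unperturbed data we assume further that $B$ is of class $C^1$ and that all trajectories exist on $[0,1]$ and are uniformly bounded. Convergence $\mathcal D_j\to\mathcal D$ means that the initial values converge, that these functions and derivatives converge uniformly on compact sets, and that the Lipschitz constants of $B^{(j)}-B$ on compact sets tend to zero.

Covectors are rows, and $\rightharpoonup$ denotes weak convergence in $L^2$. Trajectories depend continuously on the data and on the control in its weak topology.

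Fix a control $\bar u$ and a covector $\lambda=(\lambda^0,\dots,\lambda^G)\ne0$, and evaluate all functions along $\bar u$ and its trajectory. Let $\dot X=f_xX$, $X(0)=\mathrm{Id}$, and put
$$y=-\lambda g_xX(1)X^{-1},\qquad H=yf,\qquad \phi=yB,\qquad b=X^{-1}B,$$
$$k(t)=b(t)^T\Big[X(1)^T(\lambda g)_{xx}X(1)-\int_t^1X^TH_{xx}X\,ds\Big]-H_{ux}(t)X(t).$$
For an $\mathbf R^m$-valued measure $w$ on $[0,1]$ define
$$Aw=g_xX(1)\int b\,dw,\qquad Q_0(w)=2\iint\vartheta(t-s)\,dw(t)^Tk(t)b(s)\,dw(s), \tag{1.2}$$
where $\vartheta$ is the Heaviside function with $\vartheta(0)=\frac12$. We identify a function $h$ with $h\,dt$. The variational equations and an integration by parts show that $Ah$ is the first derivative of $I$ in direction $h$, and that $Q_0(h)$ is the second derivative of $\lambda I$. Note that $\lambda Aw=-\int\phi\,dw$.

Let $B_i$ be the columns of $B$, and let $[Y,Z]=Z_xY-Y_xZ$. The *Goh matrix* $\Gamma=kb-(kb)^T$ has the entries $\Gamma_{il}=y[B_i,B_l]$. With $\beta_i(t,u)=y\big(\partial_tB_i+[f(t,\cdot,u),B_i]\big)$ we have
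$$\dot\phi(t)=\beta(t,\bar u(t))\ \text{ a.e.},\qquad \beta(t,u)-\beta(t,u')=(u-u')^T\Gamma(t). \tag{1.3}$$

Let $M(t)$ be the face of $U$ on which $u\mapsto\phi(t)u$ is maximal. We call $\lambda$ a *multiplier*, and write $\lambda\in\Omega(\bar u)$, if $\bar u(t)\in M(t)$ a.e. Sign conditions on $\lambda$ appear only in Chapter 5.

Let $\lambda\in\Omega(\bar u)$. Denote by $F(t)$ the smallest face which contains almost all values of $\bar u$ in some neighbourhood of $t$. Since $M(s)\subseteq M(t)$ for $s$ near $t$, we have $F(t)\subseteq M(t)$.

An instant $\tau$ is *regular* if $M(\tau)$ is a rectangular box and the skew form $\Gamma(\tau)$ vanishes on $\operatorname{lin}M(\tau)$. This is always so if $M(\tau)$ is a vertex or an edge. For a regular instant and an edge vector $e$ of $F(\tau)$, taken up to sign, the number
$$D(\tau,e)=|\beta(\tau,u)e|,\qquad u\in M(\tau),$$
does not depend on $u$, by (1.3).

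Our space $\mathcal W$ of variations consists of the measures
$$w=w_c+\sum\theta_{\tau,e}\,e\,\delta_\tau .$$
Here $w_c$ has no atoms and satisfies $(dw_c/d|w_c|)(t)\in\operatorname{lin}F(t)$ for $|w_c|$-almost all $t$. The sum extends over finitely many distinct pairs $(\tau,e)$ as above. Then $\lambda Aw=0$ on $\mathcal W$. The *second variation* is
$$Q(w)=Q_0(w)+\sum D(\tau,e)\,\theta_{\tau,e}^2 . \tag{1.4}$$

Let $\operatorname{ind}$ be the supremum of the dimensions of subspaces of $\mathcal W\cap\ker A$ on which $Q$ is negative definite. Let $\operatorname{cor}=G+1-\dim A\mathcal W\ge1$. The set of second order multipliers is
$$\tilde\Omega(\bar u)=\{\lambda\in\Omega(\bar u)\mid\operatorname{ind}<\operatorname{cor}\}. \tag{1.5}$$
The inequality in (1.5) is equivalent to the following property:
$$\text{every subspace of $\mathcal W$ of dimension $G+1$ contains some $w\ne0$ with $Aw=0$ and $Q(w)\ge0$.} \tag{1.6}$$
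Indeed, such a subspace meets $\ker A$ in dimension at least $\operatorname{cor}$. Conversely, a negative subspace of $\ker A$ of dimension $\operatorname{cor}$, together with a complement of $\ker A$ in $\mathcal W$, violates (1.6).

**Remark 1.1:** For $G=0$, condition (1.5) says that $Q\ge0$ on $\mathcal W$. For a bang-bang control with finitely many simple switchings, $Q$ is the usual form in the switching times. If $\bar u$ stays in the relative interior of a face on some interval, then (1.5) makes the index of $Q_0$ finite on the variations which are supported there and parallel to that face. For smooth autonomous data this is the hypothesis from which the Goh and generalized Legendre-Clebsch conditions are derived [4, Chapter 20].

## 2. Variations of regularized controls

Throughout this chapter $U$ is simple and $\lambda\in\Omega(\bar u)$. We are given positive numbers $\mu_j\to0$ and Lipschitz functions $\psi_j$ such that
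$$v_j:=\operatorname{pr}_U(\psi_j^T/\mu_j)\rightharpoonup\bar u,\qquad \|\psi_j-\phi\|_\infty\to0,\qquad \|\dot\psi_j-\beta(\cdot,v_j)\|_\infty\to0, \tag{2.1}$$
where $\operatorname{pr}_U$ is the Euclidean projection. Such controls arise when $\frac{\mu_j}2\|u\|_2^2$ is added to the cost. The $\psi_j$ have a common Lipschitz constant $\Lambda>0$, so $v_j$ has speed at most $\Lambda/\mu_j$.

Let $\mathcal H_j$ be the linear space of bounded functions $h$ such that $v_j\pm\varepsilon h$ are controls for some $\varepsilon>0$. We show that these two-sided variations reproduce all of $\mathcal W$.

**Theorem 2.1:** *Let $\mathcal E\subseteq\mathcal W$ be a finite dimensional subspace. There are linear maps $R_j:\mathcal E\to\mathcal H_j$, uniformly bounded as maps into $L^1$, such that $w_j\to w$ in $\mathcal E$ implies*
$$AR_jw_j\to Aw,\qquad \limsup_{j\to\infty}\big[Q_0(R_jw_j)+\mu_j\|R_jw_j\|_2^2\big]\le Q(w).$$

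Simplicity enters only through the following lemma.

**Lemma 2.2:** *There is a constant $C$, depending only on $U$ and $\Lambda$, with the following property. Let $J\subseteq[0,1]$ be an interval of positive length, and let $F(J)$ be the smallest face containing $\bar u(t)$ for almost all $t\in J$. Then for all large $j$ and every $a\in\operatorname{lin}F(J)$ there is some $h\in\mathcal H_j$, vanishing outside $J$, with*
$$\int h\,dt=a,\qquad\|h\|_1\le C|a|,\qquad\mu_j\|h\|_2^2\le C|a|^2 .$$

**Proof:** Let $d$ be the least distance between two disjoint faces, and let $\nu$ be the number of faces. For a face $F$, let $J_F$ be the set of $t\in J$ at which $v_j(t)$ lies in the relative interior of $F$. Call $F$ *visited* if its time set has measure $|J_F|\ge d\mu_j/(\Lambda\nu)$. Let $W_j$ be the sum of the spaces $\operatorname{lin}F$ over the visited faces, and let $\Sigma_j$ be the union of all faces with $\operatorname{lin}F\subseteq W_j$.

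*Claim: The maximal ones among the faces with $\operatorname{lin}F\subseteq W_j$ are pairwise disjoint.*

Two intersecting faces $F',F''$ share a vertex. At a vertex of a simple polytope every set of edges spans a face. Hence there is a face $F\supseteq F'\cup F''$ with $\operatorname{lin}F=\operatorname{lin}F'+\operatorname{lin}F''$. This proves the claim.

During $J$ the control $v_j$ spends a total time less than $d\mu_j/\Lambda$ outside $\Sigma_j$. A passage from one maximal face to another takes at least this time. So for large $j$ it meets exactly one maximal face $F_j$, and it lies in $F_j$ except on a set of measure less than $d\mu_j/\Lambda$.

If a face equals $F_j$ for infinitely many $j$, then by weak convergence it contains $\bar u(t)$ a.e. on $J$. There are only finitely many faces. Therefore $F(J)\subseteq F_j$, and hence $\operatorname{lin}F(J)\subseteq W_j$, for all large $j$.

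Now write $a=\sum a_F$ over the visited faces, with $a_F\in\operatorname{lin}F$ and $\sum|a_F|\le C|a|$. The constant depends only on $U$, because only finitely many families of faces occur. Choose compact sets $K_F\subseteq J_F$ with $|K_F|\ge|J_F|/2$, and put
$$h=\sum a_F\,1_{K_F}/|K_F| .$$
Since $v_j(K_F)$ is a compact subset of the relative interior of $F$, we have $h\in\mathcal H_j$. Finally $\mu_j\|h\|_2^2\le(2\Lambda\nu/d)\sum|a_F|^2$. ■

**Proof of Theorem 2.1:** After enlarging $\mathcal E$, we may assume that it has a basis consisting of measures without atoms and of distinct atoms $e\delta_\tau$. We define $R_j$ on this basis.

*Step 1: Measures without atoms.* Let $w$ be such a measure. Divide $[0,1]$ into $n$ equal intervals $J$. At interior points of $J$ we have $F(t)\subseteq F(J)$, so $w(J)\in\operatorname{lin}F(J)$. Apply Lemma 2.2 on each interval with $a=w(J)$ and add the results. If $n=n(j)$ tends to infinity slowly enough, this gives $h_j\in\mathcal H_j$ with
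$$\int_Jh_j\,dt=w(J),\qquad\int_J|h_j|\,dt\le C|w|(J),\qquad\mu_j\|h_j\|_2^2\le C\sum_J|w(J)|^2 . \tag{2.2}$$
The last sum tends to zero because $w$ has no atoms. Moreover $h_j\to w$ weakly as measures. Put $R_jw=h_j$.

*Step 2: Atoms.* Let $w=e\delta_\tau$, $D=D(\tau,e)$ and $\varepsilon>0$. The point $v_j(t)$ maximizes $(\psi_j(t)-\mu_jv_j(t)^T)u$ on $U$, and every covector near $\phi(\tau)$ has its maximizers in $M(\tau)$. Together with (2.1) this gives an interval $J$ of length at most $\varepsilon$, a neighbourhood of $\tau$ in $[0,1]$, on which for large $j$
$$v_j\in M(\tau),\qquad|\dot\psi_je|\le D+\varepsilon .$$

Let $s_j(t)\in[0,1]$ be the coordinate of $v_j(t)$ along $e$ in the box $M(\tau)$. The projection onto a rectangular box acts coordinatewise. Hence $s_j$ has speed at most $(D+\varepsilon)/(\mu_j|e|^2)$ on $J$.

If the set $\{t\in J\mid0<s_j(t)<1\}$ has measure less than $\mu_j|e|^2/(D+\varepsilon)$, then $s_j$ does not take both values $0$ and $1$. If this happened for infinitely many $j$, the corresponding coordinate of $\bar u$ would be a.e. $0$ or a.e. $1$ on $J$. That contradicts $e\in\operatorname{lin}F(\tau)$.

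For large $j$ the set therefore contains a compact set $K$ with $|K|\ge\mu_j|e|^2/(D+2\varepsilon)$. The function $h_j=e1_K/|K|$ belongs to $\mathcal H_j$, and $\mu_j\|h_j\|_2^2\le D+2\varepsilon$. Let $\varepsilon=\varepsilon(j)$ tend to zero slowly, and put $R_jw=h_j$.

*Step 3: Convergence.* Let $h_j,h_j'$ be the images of two basis elements $w,w'$. They are bounded in $L^1$ and converge weakly as measures. This proves the assertion about $A$.

The kernel of $Q_0$ is bounded, and continuous off the diagonal. Suppose that $w,w'$ are not atoms at the same instant. By (2.2) and Step 2, the upper limit of $\iint_{|t-s|\le\varepsilon}|h_j(t)||h_j'(s)|\,ds\,dt$ tends to zero with $\varepsilon$. Hence $Q_0(h_j,h_j')\to Q_0(w,w')$ for the associated bilinear form.

If $w=e\delta_\tau$ and $w'=e'\delta_\tau$, then $e^T\Gamma(\tau)e'=0$. So the symmetrized kernel, applied to $e,e'$, is continuous at $(\tau,\tau)$, and the same conclusion holds.

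Finally, the images of distinct atoms are orthogonal in $L^2$ for large $j$, since they have disjoint supports or orthogonal directions. By Steps 1 and 2, $\limsup\mu_j\|R_jw_j\|_2^2$ is therefore at most the sum in (1.4). ■

## 3. General weak limits

A pair $(u,\lambda)$ with $\lambda\ne0$ is called *supported* if for some $r>0$
$$\lambda\big(I(v)-I(u)\big)+r\,|I(v)-I(u)|^2\ge0 \tag{3.1}$$
for all controls $v$ in some $L^1$-neighbourhood of $u$. This is a form of the augmentability of HESTENES [14]. For $G=0$ and $\lambda=1$ it says that $u$ is a local minimizer.

**Theorem 3.1:** *Let $U$ be simple and $\mathcal D_j\to\mathcal D$. Let $(u_j,\lambda_j)$ be supported for $\mathcal D_j$, with $u_j\rightharpoonup\bar u$ and $\lambda_j\to\lambda\ne0$. Then $\lambda\in\tilde\Omega(\bar u)$.*

**Theorem 3.2:** *Let $U$ be any polytope which is not simple. Then there are data $\mathcal D(p)$, of class $C^\infty$ in all variables including the scalar parameter $p$, and supported pairs $(u_p,\lambda)$ for small $p>0$, such that $u_p\rightharpoonup\bar u$ as $p\downarrow0$ and the limit pair has $\operatorname{ind}=\infty$. One may take $G=0$ or $G=1$.*

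**Remark 3.3:** In Theorem 3.1 no uniformity is required of the constants $r$ or of the neighbourhoods in (3.1). The limit need not be optimal in any sense. For $G=0$ the two theorems say that weak limits of local minimizers always have a nonnegative second variation if and only if $U$ is simple.

**Proof of Theorem 3.1:**

*Step 1: Regularization.* We may take $|\lambda_j|=1$. Completing the square in (3.1) gives a point $c_j=I^{(j)}(u_j)-\rho_j\lambda_j^T$, with $\rho_j>0$, such that $u_j$ minimizes $|I^{(j)}(v)-c_j|$ among the controls in a closed $L^1$-ball $\mathcal B_j$ around $u_j$. Then $u_j$ is the only minimizer there of
$$\Psi_j(v)=|I^{(j)}(v)-c_j|+\frac1j\int_0^1\Big|\int_0^t(v-u_j)\,ds\Big|^2dt .$$

The controls in $\mathcal B_j$ form a weakly compact set, and $\Psi_j$ is weakly continuous. So $\Psi_j(v)+\frac\mu2\|v\|_2^2$ has a minimizer $v^\mu$ on this set. Comparison with $u_j$ gives $\|v^\mu\|_2\le\|u_j\|_2$, and $\Psi_j(v^\mu)\to\Psi_j(u_j)$ as $\mu\downarrow0$. Hence $v^\mu\to u_j$ weakly, and then in norm.

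Choose $\mu_j\le1/j$ so small that $v_j=v^{\mu_j}$ lies in the interior of $\mathcal B_j$, that $\|v_j-u_j\|_2\le1/j$, and that the unit covector $\lambda_j'$ in the direction of $I^{(j)}(v_j)-c_j$ satisfies $|\lambda_j'-\lambda_j|\le1/j$. Then $v_j\rightharpoonup\bar u$ and $\lambda_j'\to\lambda$.

*Step 2: First order.* Mark by $(j)$ the objects of Chapter 1 formed with $\mathcal D_j,v_j,\lambda_j'$. Since $f_x$ and $H_{xx}$ are affine in $u$, the trajectories and the functions $X^{(j)},y^{(j)},b^{(j)},k^{(j)}$ converge uniformly. Thus, uniformly in $h$,
$$|A^{(j)}h-Ah|\le o(1)\|h\|_1,\qquad|Q_0^{(j)}(h)-Q_0(h)|\le o(1)\|h\|_1^2 . \tag{3.2}$$

Minimality of $v_j$ gives, for every control $v$,
$$\int_0^1(\psi_j-\mu_jv_j^T)(v-v_j)\,dt\le0,\qquad\psi_j(t)=\phi^{(j)}(t)-\frac2j\int_t^1\!\!\int_0^s(v_j-u_j)^T\,d\sigma\,ds .$$
This means that $v_j=\operatorname{pr}_U(\psi_j^T/\mu_j)$. Since $\psi_j\to\phi$ uniformly, the inequality also yields $\lambda\in\Omega(\bar u)$ in the limit.

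Write $B^{(j)}=B+(B^{(j)}-B)$ in $\phi^{(j)}$. The contribution of the second summand has a Lipschitz constant tending to zero. The derivative of the first contribution differs from $\beta(t,v_j(t))$ by a term tending uniformly to zero. Hence (2.1) holds.

*Step 3: Second order.* The Hessian of $z\mapsto|z-c_j|$ vanishes in the radial direction. Differentiating twice along $v_j+\varepsilon h$, we obtain
$$Q_0^{(j)}(h)+\mu_j\|h\|_2^2+\tfrac2j\|h\|_1^2\ge0\qquad\text{if } h\in\mathcal H_j,\ \ A^{(j)}h\in\mathbf R\lambda_j'^{\,T}. \tag{3.3}$$

Let $\mathcal E\subseteq\mathcal W$ have dimension $G+1$, and take $R_j$ from Theorem 2.1. The requirement $A^{(j)}R_jw\in\mathbf R\lambda_j'^{\,T}$ consists of $G$ linear equations. So it has a solution $w_j\in\mathcal E$ of norm one. Along a subsequence, $w_j\to w\ne0$.

By (3.2), (3.3) and Theorem 2.1, we have $Aw\in\mathbf R\lambda^T$ and $Q(w)\ge0$. Since $\lambda Aw=0$, it follows that $Aw=0$. This is (1.6). ■

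**Proof of Theorem 3.2:**

*Step 1: A family of edges.* At some vertex $a_0$ the edge vectors $e_i=a_i-a_0$ are linearly dependent. Write a minimal dependence as
$$\sum_{i\le n}\alpha_ie_i=\sum_{i>n}\alpha_ie_i,\qquad\alpha_i>0 .$$
The edges are the extreme rays of a pointed cone, so each side has at least two terms. By minimality, $e_1,\dots,e_{n+1}$ are independent. Choose a covector $\xi$ with $\xi e_i=0$ for $i\le n$ and $\xi e_{n+1}=1$.

A face which contains $a_0,\dots,a_n$ contains $a_0+\varepsilon\sum_{i>n}\alpha_ie_i$ for small $\varepsilon>0$. Hence it also contains $a_{n+1}$.

*Step 2: An oscillating control.* The covectors whose maximizing vertices all lie among $a_0,\dots,a_n$ form an open set. The covectors which expose one of these vertices, or one of the edges $[a_0,a_i]$ with $i\le n$, form a connected subset of it. So the open set contains a smooth curve $\varphi(s)$ of period one which exposes each of $a_0,\dots,a_n$ at some time.

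Let $a(s)$ be a measurable periodic choice of a maximizing vertex, and let the constant $\bar u$ be its mean. Each of $a_0,\dots,a_n$ has positive weight in $\bar u$. By Step 1, $e_{n+1}$ is parallel to the smallest face containing $\bar u$.

Moreover $\xi(a(s)-\bar u)=0$, and for some $c>0$
$$\varphi(s)\big(a(s)-u\big)\ge c\,|\xi(u-\bar u)|\qquad\text{for all } s \text{ and all } u\in U. \tag{3.4}$$
Indeed, the right side vanishes at $a_0,\dots,a_n$, and at the other vertices the left side has a positive lower bound. Convexity extends the inequality to $U$.

*Step 3: The problem.* Let $\kappa(s)=e^{-1/s}$ for $s>0$ and $\kappa(s)=0$ otherwise. Take $\dot x=u-\bar u$, $x(0)=0$, and
$$I^0=\int_0^1\big[\kappa(|x|^2-p^2)-\kappa(p^2)\varphi(t/p^2)u\big]dt,\qquad I^1=\int_0^1(2t-1)(\xi x)^2dt . \tag{3.5}$$
The oscillating term is set equal to zero at $p=0$. These data are of class $C^\infty$.

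The controls $u_p(t)=a(t/p^2)$ converge weakly to $\bar u$. Their trajectories satisfy $\xi x=0$ and $|x|\le Cp^2\le p$ for small $p>0$. By (3.4), every control $u$ satisfies
$$I^0(u)-I^0(u_p)\ge c\,\kappa(p^2)\int_0^1|\xi(u-\bar u)|\,dt\ge c\,\kappa(p^2)\,|I^1(u)|^{1/2}. \tag{3.6}$$
Thus $u_p$ is a local minimizer of $I^0+\lambda^1I^1$ for every $\lambda^1$.

At $p=0$ and along $\bar u$ we have $A=0$. If $h=\dot\chi\,e_{n+1}$ with $\chi(0)=0$, then $h\in\mathcal W$ and
$$Q(h)=2\lambda^1\int_0^1(2t-1)\chi^2dt .$$
So the index is infinite whenever $\lambda^1\ne0$. For $G=0$ use the single functional $I^0+I^1$. ■

## 4. Exactness of the second order condition

We now ask whether the limits in Theorem 3.1 satisfy anything beyond (1.5). Let $U$ be a box, without loss of generality $[0,1]^m$. We assume that
$$\Gamma_{il}(t)=0\quad\text{whenever}\quad\phi_i(t)=\phi_l(t)=0, \tag{4.1}$$
which means that every instant is regular.

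In order to admit integral terms as perturbations, we adjoin states $\dot z=u$ and $\dot z'=0$, with $z'\in\mathbf R^{G+1}$ and zero initial values, and replace $g$ by $g+z'$. This changes neither $I$ nor $\tilde\Omega$.

**Theorem 4.1:** *Let $U$ be a box, let $f_0,B,g$ be of class $C^3$, and let $\lambda\in\Omega(\bar u)$ satisfy (4.1). With the states adjoined as above, the following statements are equivalent.*

(i) *$\lambda\in\tilde\Omega(\bar u)$.*

(ii) *There are data $\mathcal D_j\to\mathcal D$ and supported pairs $(u_j,\lambda_j)$ for $\mathcal D_j$ with $u_j\rightharpoonup\bar u$ and $\lambda_j\to\lambda$.*

(iii) *Statement (ii) holds with $\lambda_j=\lambda$ and with bang-bang controls $u_j$ having finitely many switchings.*

**Remark 4.2:** Condition (4.1) is void for a scalar control. It also holds if the columns of $B$ commute, or if no two switching functions vanish together. Singular arcs, chattering and Cantor sets of switchings are all permitted. For extremals violating (4.1), Theorem 3.1 remains valid, but we do not claim that it is exact.

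**Proof of Theorem 4.1:** By Theorem 3.1 it suffices to derive (iii) from (i). Let $|\lambda|=1$, and let $e_i$ be the unit vectors of $\mathbf R^m$.

The sets $Z_i=\{t\mid e_i\in\operatorname{lin}F(t)\}$ are closed, and $\phi_i=0$ on $Z_i$. Off $Z_i$, the function $\bar u^i$ is locally a.e. equal to $0$ or locally a.e. equal to $1$.

For $\tau\in Z_i$ let $\beta_i(\tau)$ be the constant value of $\beta_i(\tau,\cdot)$ on $M(\tau)$, and put $D_i(\tau)=|\beta_i(\tau)|$. Upper semicontinuity of $M$ and compactness give a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$|\dot\phi_i(t)-\beta_i(\tau)|\le\omega(|t-\tau|)\qquad\text{for all }\tau\in Z_i\text{ and almost all }t. \tag{4.2}$$
In particular $D_i(\tau)=0$ unless $\tau$ is isolated in $Z_i$.

For a measure $w$ with primitive $\eta(t)=w([0,t])$ we use the quadratic order familiar from singular arcs (cf. [7]),
$$E(w)=\int_0^1|\eta|^2dt+|\eta(1)|^2 .$$

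*Step 1: Removal of the negative directions.* Let $\mathcal W_a\subseteq\mathcal W$ be the span of the atoms $e_i\delta_\tau$ with $\tau\in Z_i$.

*Claim: For each $n\in\mathcal W_a$, the functional $Q(\cdot,n)$ on $\mathcal W_a$ is the integral of a Lipschitz function.*

It suffices to take $n=e_l\delta_s$. The function $t\mapsto Q_0(e_i\delta_t,n)$ is Lipschitz on each side of $s$. Its jump at $s$ is $\Gamma_{il}(s)$, which vanishes if $s\in Z_i$. The additional term in (1.4) occurs only at an isolated point of $Z_l$. So the representing function is Lipschitz on $Z_i$, and it extends to $[0,1]$. This proves the claim. Integration by parts then gives $|Q(w,n)|\le C_nE(w)^{1/2}$.

Property (1.6) passes to the subspace $\mathcal W_a$, so there too the index is less than the corank. Let $n_1,\dots,n_\iota$ be a basis of a maximal negative subspace of $\mathcal W_a\cap\ker A$. We can choose orthonormal vectors $c_1,\dots,c_\iota$ which are orthogonal to $\lambda^T$ and to $A\mathcal W_a$. Put
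$$Lw=\sum_sQ(w,n_s)\,c_s=\int\ell\,dw .$$
Here $\ell$ is a Lipschitz matrix function with $\lambda\ell=0$, and the last expression defines $L$ for all measures.

Fix $\delta\in(0,1]$. On $\mathcal W_a$ the kernel of $A+\delta L$ is $\ker A\cap\ker L$, and $Q\ge0$ there. Write $w=w'+n$, with $w'$ in this kernel and $n$ in a fixed finite dimensional complement. Then $Q(w)\ge2Q(w,n)-Q(n)$. By the claim there is therefore some $r>0$ with
$$Q(w)\ge-\frac\delta2E(w)-r\,|Aw+\delta Lw|^2,\qquad w\in\mathcal W_a. \tag{4.3}$$

*Step 2: The bang-bang control.* Divide $[0,1]$ into $N$ closed cells of length $1/N$. Constants $C$ below do not depend on $N$.

For each $i$ and each cell meeting $Z_i$, let $t'\le t''$ be the first and last points of $Z_i$ in the cell. If $t'<t''$, call $[t',t'']$ a *block*. On a block, replace $\bar u^i$ by the function with the same integral which equals $1$ on $[t',t^*]$ and $0$ on $(t^*,t'']$.

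This defines a bang-bang control $u_N$. Its $i$-th component jumps only in the finite set $\Theta_i$ of all points $t',t^*,t''$, and each cell contains at most three of these points.

We have $|\int_0^t(u_N-\bar u)\,ds|\le C/N$. Mark by $N$ the objects of Chapter 1 formed with $u_N$ and $\lambda$. Since the data are $C^3$, integration by parts and Gronwall's inequality show that the trajectory and the functions $X^N,y^N,b^N,k^N,\phi^N$ differ from their counterparts by at most $C/N$. They are also uniformly Lipschitz.

Let $\chi$ be a Lipschitz cutoff which equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Define $\tilde\phi$ by
$$\phi_i^N-\tilde\phi_i=\chi(\sqrt N\phi_i)\,(\phi_i^N-\phi_i)+\phi_i\,1_{\text{blocks of }i}. \tag{4.4}$$

*Claim: The function (4.4) and its Lipschitz constant tend to zero.*

Since $\phi_i$ vanishes at both ends of a block, (4.2) gives $D_i\le\omega(1/N)$ at these ends and $|\dot\phi_i|\le2\omega(1/N)$ between them. This settles the second term. In the first term, the derivative of the cutoff contributes $O(N^{-1/2})$. Moreover, by (1.3),
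$$\dot\phi_i^N-\dot\phi_i=\sum_l(u_N^l-\bar u^l)\,\Gamma_{li}+O(1/N).$$
A summand matters only where $|\phi_i|\le2/\sqrt N$ and $|\phi_l|\le C/N$. There $\Gamma_{li}$ is uniformly small, by (4.1) and compactness. This proves the claim.

For large $N$, the function $\tilde\phi_i$ vanishes on the blocks. Off the blocks it has the sign of $\phi_i$, and it equals $\phi_i$ near $Z_i$. Hence $-\tilde\phi_ih^i\ge0$ a.e. whenever $h=u-u_N$ with a control $u$.

*Step 3: The perturbed problem.* Let $d_i(t)=\operatorname{dist}(t,\Theta_i)$, with $d_i=1$ if $\Theta_i$ is empty. For $h=u-u_N$ put
$$P=\sum_i\int_0^1d_i|h^i|\,dt,\qquad E=E(h),$$
$$\tilde I(u)=I(u)+\delta Lh+\lambda^T\Big[\int_0^1(\phi^N-\tilde\phi)h\,dt+\delta(P+E)\Big].$$
The term $P$ is affine in $u$, with the $1$-Lipschitz coefficients $(1-2u_N^i)d_i$. The term $E$ is a quadratic functional of the state $z$. So $\tilde I$ is given by data of the kind admitted in Chapter 1, and these converge to $\mathcal D$ as $\delta\to0$ and $N\to\infty$.

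It remains to show that, for fixed $\delta$ and large $N$, the pair $(u_N,\lambda)$ is supported for $\tilde I$. From now on $\varepsilon$ denotes quantities which become arbitrarily small if first $N$ is taken large and then $\|h\|_1$ is taken small.

Let $m_c$ be the integral of $|h|$ over the cell $c$. Within a cell, the set $\{d_i\le s\}$ has measure at most $8s$. Since $|h^i|\le1$, it follows that
$$\sum_cm_c^2\le CP,\qquad\|h\|_1^2\le CNP. \tag{4.5}$$

Put $\sigma=\|h\|_1^{1/2}$, and obtain $h'$ by restricting each $h^i$ to $\{d_i\le\sigma\}$. Then $\|h-h'\|_1\|h\|_1\le\sigma P$. So replacing $h$ by $h'$ changes $Q_0^N$ and $E$ by at most $\varepsilon P$.

For small $\sigma$, the set $\{d_i\le\sigma\}$ consists of disjoint intervals around the points of $\Theta_i$. Let $\pi_i$ map such an interval to its point of $\Theta_i$ if this is a $t'$ or a $t''$, and to the left end of the block otherwise. Then $|\pi_it-t|\le2/N$. The images of the measures $h'^i\,dt$ under the maps $\pi_i$ form an element $w\in\mathcal W_a$.

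*Step 4: Comparison with $Q(w)$.* We prove three estimates:
$$E(w-h)+|A^Nh-Aw|^2+|Lh-Lw|^2\le\varepsilon P, \tag{4.6}$$
$$|Q_0^N(h)-Q_0(w)|\le\varepsilon(P+E), \tag{4.7}$$
$$-\int\tilde\phi h\,dt\ge\frac12\sum_{i,\tau}D_i(\tau)\,w^i(\{\tau\})^2-\varepsilon P. \tag{4.8}$$
By Steps 2 and 3 it suffices to prove them with $h'$ in place of $h$ on the left.

The primitives of $w$ and $h'$ agree at $1$, and at $t$ they differ by at most $C\int_{|s-t|\le2/N}|h|\,ds$. Also $|A^Nh'-Aw|+|Lh'-Lw|\le C\|h\|_1/N$. With (4.5) this gives (4.6).

For (4.7), let $\eta$ be the primitive of $h'$. Integration by parts gives
$$\Big|\int_0^tb^Nh'\,ds\Big|+\Big|\int_t^1h'^Tk^N\,ds\Big|\le C\big(|\eta(t)|+E(h')^{1/2}\big).$$
In the double integral $Q_0^N(h')$, replace the rows $k_i^N(t)$ by $k_i(\pi_it)$ and the columns $b_l^N(s)$ by $b_l(\pi_ls)$. The error is at most
$$\frac CN\int_0^1|h|\big(|\eta|+E(h')^{1/2}\big)dt+\frac C{N^2}\|h\|_1^2 .$$
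On a cell we have $|\eta|\le m_c+\sqrt N\,\|\eta\|_{L^2(c)}$. By (4.5) the error is therefore at most $CN^{-1/2}(P+E(h'))$.

Next replace $\vartheta(t-s)$ by $\vartheta(\pi_it-\pi_ls)$, which produces $Q_0(w)$. The difference of the two Heaviside factors vanishes for $|t-s|>4/N$, and it changes sign when $(i,t)$ and $(l,s)$ are interchanged. So the second error is at most $C\sum m_c^2$ times
$$\sup\big\{|k_i(t)b_l(s)-k_l(s)b_i(t)|\ \big|\ t\in Z_i,\ s\in Z_l,\ |t-s|\le8/N\big\}.$$
For $t=s$ the expression inside the absolute value is $\Gamma_{il}(t)=0$. Hence the supremum tends to zero, and (4.7) follows.

In (4.8), the ends of blocks contribute at most $C\omega(1/N)P$ to the sum. Any other atom $\tau$ of $w^i$ is an isolated point of $Z_i$. There $u_N^i=\bar u^i$ switches, so $h^i$ has opposite signs on the two sides. If $m_\pm$ are the masses of $|h'^i|$ on these sides, then
$$w^i(\{\tau\})^2\le m_+^2+m_-^2\le2\int_{|t-\tau|\le\sigma}d_i|h^i|\,dt .$$
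By (4.2), $|\tilde\phi_i|\ge(D_i(\tau)-\omega(\sigma))\,d_i$ on this interval. Summation gives (4.8).

*Step 5: Conclusion.* Let $\Delta=\tilde I(u)-\tilde I(u_N)$. Since (1.1) is affine in $u$, the map $I$ is twice continuously differentiable in $L^1$. Its Taylor remainder $o(\|h\|_1^2)$ is at most $\varepsilon P$, by (4.5). So (4.7) and (4.8) give
$$\lambda\Delta\ge\tfrac12Q(w)+(\delta-\varepsilon)(P+E).$$
The component of $\Delta$ orthogonal to $\lambda^T$, together with (4.6), gives
$$|Aw+\delta Lw|^2\le2|\Delta|^2+\varepsilon P .$$
Also $E(w)\le2E+\varepsilon P$. Inserting (4.3), we obtain
$$\lambda\Delta+r|\Delta|^2\ge\big(\tfrac\delta2-(r+2)\varepsilon\big)(P+E).$$
As $r$ does not depend on $N$, the right side is nonnegative for large $N$ and small $\|h\|_1$. This is (3.1). ■

## 5. Generalized gradients of the optimal value

Now let the data depend on a finite dimensional parameter $p$. We assume that $\mathcal D(p)\to\mathcal D(0)$ as $p\to0$, and that the data and their first derivatives in $(x,p)$ are continuous in $(t,x,p)$. Data of class $C^2$ in all variables qualify. Let $V(p,q)$ be the infimum of $I^0(u,p)$ subject to
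$$I^\gamma(u,p)\le q^\gamma,\quad1\le\gamma\le G',\qquad I^\gamma(u,p)=q^\gamma,\quad G'<\gamma\le G .$$
Assume $V(0)<\infty$. By weak compactness, $V$ is lower semicontinuous near $0$ and finite infima are attained. Let $\mathfrak M$ be the set of optimal controls for $(p,q)=0$.

A covector $\zeta$ is a proximal subgradient of $V$ at $z$ if, for some $r$, we have $V(z')\ge V(z)+\zeta(z'-z)-r|z'-z|^2$ for all $z'$ near $z$. Consider proximal subgradients $\zeta_j$ at points $z_j\to0$ with $V(z_j)\to V(0)$. The limits of such $\zeta_j$ form the set $\partial_LV(0)$. The limits of $c_j\zeta_j$ with $c_j\downarrow0$ form the set $\partial^\infty V(0)$.

We use three known facts ([17] and [18, Chapters 8 and 9]):

1. The generalized gradient is $\partial V(0)=\operatorname{cl}\operatorname{co}[\partial_LV(0)+\partial^\infty V(0)]$.
2. $V$ is Lipschitz near $0$ if and only if $\partial^\infty V(0)=\{0\}$.
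3. In that case $\partial_LV(0)$ is nonempty, and it is a single point if and only if $V$ is strictly differentiable at $0$.

For $u\in\mathfrak M$, form $\tilde\Omega(u)$ with the cost and the active constraints, and put $\lambda^\gamma=0$ for the other constraints. For $s=0,1$ let $\tilde\Pi_s(u)$ consist of the covectors
$$\big(\lambda I_p(u,0),-\lambda^1,\dots,-\lambda^G\big)\quad\text{with}\quad\lambda\in\tilde\Omega(u),\quad\lambda^0=s,\quad\lambda^1,\dots,\lambda^{G'}\ge0 .$$
We add the zero covector to $\tilde\Pi_0(u)$.

**Theorem 5.1:** *Let $U$ be simple. Then*

(i) $\displaystyle\partial_LV(0)\subseteq\bigcup_{u\in\mathfrak M}\tilde\Pi_1(u)$ *and* $\displaystyle\partial^\infty V(0)\subseteq\bigcup_{u\in\mathfrak M}\tilde\Pi_0(u)$.

(ii) $\displaystyle\partial V(0)\subseteq\operatorname{cl}\operatorname{co}\Big[\bigcup_{u\in\mathfrak M}\tilde\Pi_1(u)+\bigcup_{u\in\mathfrak M}\tilde\Pi_0(u)\Big]$.

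(iii) *If $\tilde\Pi_0(u)=\{0\}$ for all $u\in\mathfrak M$, then $V$ is finite and Lipschitz near $0$. If in addition the union of the sets $\tilde\Pi_1(u)$ has at most one point, then $V$ is strictly differentiable at $0$.*

**Proof:** By the facts quoted above, it suffices to prove (i). Let $(\pi_j,\chi_j)$ be proximal subgradients at $(p_j,q_j)\to0$, with $V(p_j,q_j)\to V(0)$. Let $u_j$ be optimal for $(p_j,q_j)$. Along a subsequence, $u_j\rightharpoonup\bar u\in\mathfrak M$.

For $\gamma\le G'$, the function $V$ is nonincreasing in $q^\gamma$, so $\chi_j^\gamma\le0$. If this constraint is inactive at $\bar u$, then for large $j$ the control $u_j$ remains admissible under small changes of $q^\gamma$ of either sign. Hence $\chi_j^\gamma=0$. These constraints remain satisfied near $(u_j,p_j)$, and we omit them from $I$.

Put $\lambda_j=(1,-\chi_j)$ and $\Delta=I(v,p)-I(u_j,p_j)$. For $(v,p)$ near $(u_j,p_j)$, the control $v$ is admissible for the levels $q_j^\gamma+\Delta^\gamma$. The proximal inequality therefore gives
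$$\lambda_j\Delta-\pi_j(p-p_j)+r_j\big(|\Delta|^2+|p-p_j|^2\big)\ge0 .$$
Taking $p=p_j$ shows that $(u_j,\lambda_j)$ is supported for $\mathcal D(p_j)$. Taking $v=u_j$ shows that $\pi_j=\lambda_jI_p(u_j,p_j)$. The variational equation for $p$ is affine in $u$, so $I_p(u_j,p_j)\to I_p(\bar u,0)$.

If $(\pi_j,\chi_j)$ converges, Theorem 3.1 shows that its limit lies in $\tilde\Pi_1(\bar u)$.

Suppose instead that $c_j(\pi_j,\chi_j)\to(\pi,\chi)$ with $c_j\downarrow0$. If $\chi=0$, then $\pi=0$. Otherwise Theorem 3.1, applied to $c_j\lambda_j$, gives $(\pi,\chi)\in\tilde\Pi_0(\bar u)$. ■

**Remark 5.2:** Simplicity is again necessary. In problem (3.5) with the constraint $I^1=q$, the only optimal control at $(p,q)=0$ is $\bar u$, and $\tilde\Pi_0(\bar u)=\{0\}$. But (3.6) gives $V(p,q)-V(p,0)\ge c\,\kappa(p^2)|q|^{1/2}$. So (iii) fails for every polytope which is not simple.

## 6. Two examples

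The first example shows that optimal controls may converge only weakly even for quadratic functionals.

**Example 6.1:** Let $U=[-1,1]^2$, $\dot x=u$ and $x(0)=0$. Minimize
$$\int_0^1|x|^2dt\qquad\text{subject to}\qquad\int_0^1(x^1u^2-x^2u^1)\,dt=q .$$
For $q=0$ the only optimal control is $\bar u=0$. The arcs $x=\varepsilon(\cos(t/\varepsilon)-1,\ \sin(t/\varepsilon))$ reach $q=\varepsilon-\varepsilon^2\sin(1/\varepsilon)$ at cost at most $4\varepsilon^2$. Hence $V(q)\le Cq^2$ for small $q$.

Since $|q|\le\|x\|_2\|u\|_2$, every optimal control for small $q\ne0$ has $\|u\|_2\ge C^{-1/2}$. Thus the convergence assumption of [13, Theorem 5.2] fails. Moreover every $\lambda\ne0$ is a multiplier, so first order estimates give no information.

Write the primitive of $h$ in complex notation as a finite sum $\sum c_ne^{2\pi int}$ with $\sum c_n=0$. Then
$$Q(h)=2\sum_n(\lambda^0+2\pi n\lambda^1)|c_n|^2 .$$
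The index is infinite unless $\lambda^1=0$. By Theorem 5.1, for every embedding of this problem into a family as in Chapter 5, the function $V(p,q)$ is Lipschitz near $0$ and strictly differentiable at $0$.

The second example shows that third order conditions cannot be added in Theorem 5.1.

**Example 6.2:** Let $U=[-1,1]$, $\dot x=u$ and $x(0)=0$, with $x$ scalar. Minimize
$$\int_0^1x^4dt\qquad\text{subject to}\qquad\int_0^1(x^3+px^2)\,dt=q .$$
At $(p,q)=0$ the only optimal control is $\bar u=0$, and $A$ and $Q$ vanish. The arcs $x=\pm\varepsilon t$ change $(I^0,I^1)$ by $(0,\pm\varepsilon^3/4)+O(\varepsilon^4)$. A third order condition which requires $\lambda$ to be nonnegative on these two directions leaves only $\lambda^1=0$.

If Theorem 5.1 held with this smaller set of multipliers, $V$ would be Lipschitz near $0$. However, $V(p,0)=0$, whereas for $q<0<p$ an admissible arc has to reach $x<-p$, so that $V(p,q)\ge p^5/5$. Thus $V$ is discontinuous at points arbitrarily close to $0$.

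## REFERENCES

[1] AGRACHEV, A., and I. BESCHASTNYI: Jacobi Fields in Optimal Control I: Morse and Maslov Indices. arXiv:1810.02960.

[2] AGRACHEV, A., and P. LEE: Optimal Transportation under Nonholonomic Constraints. Trans. Amer. Math. Soc. **361** (2009), 6019–6047.

[3] AGRACHEV, A. A., and M. MOTTA: Second Order Optimality Conditions for Piecewise Regular Extremals in Optimal Control. arXiv:2607.10434.

[4] AGRACHEV, A. A., and YU. L. SACHKOV: Control Theory from the Geometric Viewpoint. Springer: Berlin 2004.

[5] AGRACHEV, A. A., and A. V. SARYCHEV: Abnormal Sub-Riemannian Geodesics: Morse Index and Rigidity. Ann. Inst. H. Poincaré Anal. Non Linéaire **13** (1996), 635–690.

[6] AGRACHEV, A. A., STEFANI, G., and P. ZEZZA: Strong Optimality for a Bang-Bang Trajectory. SIAM J. Control Optim. **41** (2002), 991–1014.

[7] ARONNA, M. S., BONNANS, J. F., DMITRUK, A. V., and P. A. LOTITO: Quadratic Order Conditions for Bang-Singular Extremals. Numer. Algebra Control Optim. **2** (2012), 511–546.

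[8] ARUTYUNOV, A. V.: Optimality Conditions: Abnormal and Degenerate Problems. Kluwer: Dordrecht 2000.

[9] ARUTYUNOV, A. V., and A. F. IZMAILOV: Abnormal Equality-Constrained Optimization Problems: Sensitivity Theory. Math. Program. **100** (2004), 485–515.

[10] CHRISTOF, C., and G. WACHSMUTH: No-Gap Second-Order Conditions via a Directional Curvature Functional. SIAM J. Optim. **28** (2018), 2097–2130.

[11] CLARKE, F. H.: Optimization and Nonsmooth Analysis. Wiley: New York 1983.

[12] CLARKE, F. H., and P. D. LOEWEN: The Value Function in Optimal Control: Sensitivity, Controllability, and Time-Optimality. SIAM J. Control Optim. **24** (1986), 243–263.

[13] GOLLAN, B.: On the Optimal Value Function of Optimal Control Problems. Z. Anal. Anwend. **1** (1982).

[14] HESTENES, M. R.: Augmentability in Optimization Theory. J. Optimization Theory Appl. **32** (1980), 427–440.

[15] KNOBLOCH, H. W.: Higher Order Necessary Conditions in Optimal Control Theory. Lecture Notes in Control and Information Sciences, Vol. 34. Springer: Berlin 1981.

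[16] MILYUTIN, A. A., and N. P. OSMOLOVSKII: Calculus of Variations and Optimal Control. Amer. Math. Soc.: Providence 1998.

[17] ROCKAFELLAR, R. T.: Proximal Subgradients, Marginal Values, and Augmented Lagrangians in Nonconvex Optimization. Math. Oper. Res. **6** (1981), 424–436.

[18] ROCKAFELLAR, R. T., and R. J.-B. WETS: Variational Analysis. Springer: Berlin 1998.
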